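# Density Estimation under Arbitrary Drift: Non-Identical Samples Cost Only Logarithmic Factors in Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation from independent samples whose distributions change arbitrarily within a convex class. For every such class on $k$ points and every norm, the average of $n$ distributions can be estimated from one sample of each, with risk at most $O(\log^2(nk))$ times the i.i.d. minimax risk. The same holds for densities bounded by $k$. A factor $\Omega(\log n)$ is sometimes necessary, even when $k$ is polynomial in $n$. Consequently, the i.i.d. risk determines the minimax risk under every drift sequence up to logarithmic factors. The hypotheses cannot be dropped: on unrestricted alphabets a small total variation drift can square the sample complexity, and dependence between samples can cost a polynomial factor.

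## 1 Introduction

The theory of density estimation tells us how well a distribution from a given class can be learned from independent and identically distributed (i.i.d.) samples. When data is collected over time, each sample may have its own distribution, and that theory no longer applies directly.

Mazzetto and Upfal (2023a) found the minimax risk under drift for two problems: discrete distributions in total variation, and smooth densities in $L_2$. In both, the answer comes from the trade-off

$$\min_r\{R_r+\delta_r\},\tag{1}$$

where $R_r$ is the minimax risk with $r$ i.i.d. samples and $\delta_r$ bounds the drift over the last $r$ steps. Their upper bounds rely on optimal estimators that are linear in the empirical measure. For a general class and loss no such estimator is available, and $R_r$ itself may be unknown. This paper asks whether (1) is a general law.

A window of recent data contains one sample from each of several distributions. We therefore need to know whether such data is as useful as an i.i.d. sample from their average. The two experiments can be very different, because an i.i.d. sample visits some of the distributions twice.

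For example, let $P_i$ be uniform on $\{a_i,a_i\oplus v\}$, where $v,a_1,\dots,a_N$ are independent random bit strings. One sample from each $P_i$ reveals nothing about $v$. In contrast, $O(\sqrt N)$ samples from the average are likely to contain two strings whose sum is $v$. So in general one cannot simulate the input that an i.i.d. estimator expects.

Our main result is that the two experiments nevertheless have almost the same minimax risk, for every convex class and every norm. Let $H_n$ be the minimax risk for estimating the average of $n$ members of the class from one sample of each. On an alphabet of size $k$, we prove

$$R_n\le H_n\le C\log^2(2nk)\,R_n\tag{2}$$

with a universal constant $C$. The distributions need not be close to each other, and nothing is assumed about the entropy of the class or the geometry of the norm. It follows that (1) is the minimax risk under drift, up to logarithmic factors. We also construct a class with $H_n\ge c(\log n)R_n$, so the two risks are not equivalent up to constants.

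The proof of (2) takes two explanations of the same data and a linear functional that separates them. It then uses the i.i.d. estimator, applied only to synthetic samples, to compress that functional. Each round halves the information that the functional carries and lowers the separation by $O(R_n)$. After logarithmically many rounds, the functional carries too little information to separate the two explanations.

### 1.1 Related Work

Learning under drift was first studied for classification (Bartlett, 1992; Barve and Long, 1996). Recent results include algorithms that adapt to unknown drift (Mazzetto and Upfal, 2023b; Mazzetto, 2024) and fast rates for weighted risk minimization (Brock and Nagler, 2026). These works analyze specific estimators. Minimum distance estimators and $\rho$-estimators also tolerate non-identical samples, with guarantees in total variation or Hellinger distance that depend on a complexity measure of the class (Yatracos, 1985; Baraud et al., 2017).

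The closest result to ours is due to Polyanskiy and Wu (2019), who build on Donoho and Liu (1991) and Juditsky and Nemirovski (2009). For a single real-valued linear functional over a convex class, they show under regularity conditions that the i.i.d. and non-identical risks agree up to constants. Their argument is dual to the two-point method, which does not capture the risk of estimating a whole distribution. We treat arbitrary norms, where the equivalence up to constants turns out to be false.

Garg et al. (2023) observe that one sample per distribution suffices to learn an unrestricted discrete average, but rules out sublinear uniformity testing. Finite de Finetti theorems compare $n$ out of $N$ shuffled samples with mixtures of i.i.d. samples. They require $N\gtrsim n^2$, or a ratio $N/n$ at least polynomial in the alphabet size or in a $\chi^2$-capacity (Stam, 1978; Diaconis and Freedman, 1980; Han and Niles-Weed, 2024). They give stronger conclusions than ours when those quantities are bounded. In general, (2) replaces their polynomial overhead by a polylogarithmic one.

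Our upper bound uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and mutual information bounds for data-dependent statistics (Russo and Zou, 2016; Bu et al., 2020). The iteration is inspired by the fragmentation proof of the spread lemma (Alweiss et al., 2021) and its posterior resampling form (Mossel et al., 2022).

Our counterexamples stack incidental parameter problems in the sense of Neyman and Scott (1948). Placing a hint in a small part of the probability mass is an idea of Ben-David et al. (2023). The example with dependent samples is related to the binary search attack of Ben-Eliezer and Yogev (2020).

### 1.2 Our Contributions

1. We prove that non-identical samples cost at most a squared logarithm, for every convex class and every norm, and that one logarithm can be necessary (Section 4).
2. We determine the minimax risk under every drift sequence up to logarithmic factors, including when the drift is unknown (Section 5).
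3. We show that (1) fails by a polynomial factor on unrestricted alphabets, even for convex classes in total variation (Section 6.1).
4. We show that (2) fails by a polynomial factor without independence (Section 6.2).

## 2 Preliminary

Let $\mathcal P$ be a convex set of distributions on a standard Borel space. Let $\|\cdot\|$ be a seminorm on its linear span, under which $\mathcal P$ is bounded and separable. Examples are total variation, $L_p$ distances, the Wasserstein distance $W_1$, and other integral probability metrics.

The class is *$\kappa$-dominated* if some probability measure $\mu$ satisfies $P\le\kappa\mu$ for all $P\in\mathcal P$. Every class on $k$ points is $k$-dominated, and so is every class of densities on $[0,1]^d$ bounded by $k$.

Estimators take values in $\mathcal P$ and may be randomized. For $S=(P_1,\dots,P_N)\in\mathcal P^N$, let $X=(X_1,\dots,X_N)$ have independent coordinates $X_i\sim P_i$, and let $\bar P=\frac1N\sum_iP_i$. Define

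$$R_n=\inf_T\sup_{P\in\mathcal P}\mathbb E_{Z\sim P^{\otimes n}}\|T(Z)-P\|,\qquad H_N=\inf_{\hat P}\sup_{S\in\mathcal P^N}\mathbb E\|\hat P(X)-\bar P\|.$$

Clearly $R_n\le H_n$, and $R_n$ is non-increasing.

We write $[n]=\{1,\dots,n\}$, $X_{\le s}=(X_1,\dots,X_s)$, and $I(\cdot\,;\cdot)$ for mutual information. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and it is at most $\mathrm{KL}(P\|Q)$. The letters $C,c$ denote positive universal constants.

We use two standard devices.

*Rounding.* By the Hahn–Banach theorem, $\|\nu\|=\sup_{g\in\mathcal G}|g(\nu)|$ for a countable family $\mathcal G$ of linear functionals. Given estimates $\hat g$ of the numbers $g(P)$, choose a nearly best fit from a countable dense subset of $\mathcal P$. Its error is at most $2\sup_g|\hat g-g(P)|$, plus an arbitrarily small amount. In particular, an estimate in the span of $\mathcal P$ can be moved into $\mathcal P$ at the cost of a factor 2.

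*The median trick.* Suppose that each of $m$ independent estimates is within $\epsilon$ of a target with probability at least $3/4$. Select the estimate with the smallest ball around it that contains a strict majority of them. By Hoeffding's inequality, its error is at most $3\epsilon$ except with probability $e^{-m/8}$.

The following consequences of convexity are proved in Appendix A.

**Proposition 2.1.**

(a) For $P,Q\in\mathcal P$, we have $\|P-Q\|\le4(1+4nh^2(P,Q))R_n$. In particular, $\operatorname{diam}\mathcal P\le36nR_n$.

(b) For $n\le N$, we have $R_n\le8(N/n)R_N$.

If $R_n=0$, the diameter is zero and all our upper bounds are trivial. We therefore assume $R_n>0$.

## 3 Distribution Drift

**Definition 3.1.** A *drift sequence* is a non-increasing vector $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_N)$ with $\Delta_N=0$. The family $\mathcal S(\boldsymbol\Delta)$ consists of all $S\in\mathcal P^N$ with $\|P_i-P_N\|\le\Delta_i$ for every $i$.

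This is the definition of Mazzetto and Upfal (2023a) without its regularity conditions. Put $\delta_r=\Delta_{N-r+1}$ and

$$M(\boldsymbol\Delta)=\inf_{\hat P}\sup_{S\in\mathcal S(\boldsymbol\Delta)}\mathbb E\|\hat P(X)-P_N\|,\qquad \Phi(\boldsymbol\Delta)=\min_{r\in[N]}\{R_r+\delta_r\}.$$

The average of the last $r$ distributions is within $\delta_r$ of $P_N$. Hence

$$M(\boldsymbol\Delta)\le\min_{r\in[N]}\{H_r+\delta_r\}.\tag{3}$$

The main task is to compare $H_r$ with $R_r$.

## 4 Estimating the Average Distribution

**Theorem 4.1.** Let $\mathcal P$ be convex and $\kappa$-dominated. Let $n,L\ge1$ be integers, and put $\Lambda=\log(2n\kappa)$ and $D=2+2n\log\kappa$.

(a) If $N\ge Cn(L+\Lambda)D^{1/L}$, then $H_N\le CL\,R_n$.

(b) If $N\ge CnLD^{1/L}$, then $H_N\le C2^L R_n$.

Part (a) gives (2). Part (b) is useful in high dimension: it attains the i.i.d. risk up to a constant, with a sample overhead that is an arbitrarily small power of $D$.

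**Corollary 4.2.** With the same notation,

$$R_n\le H_n\le C\min\left\{\Lambda\log D,\ e^{C\sqrt{\log D}}\right\}R_n\le C\log^2(2n\kappa)\,R_n.$$

*Proof.* Note that $\log D\le\Lambda$. Part (a) with $L=\lceil\log D\rceil$ gives $H_n\le aR_m$ for all $m\le n/b$, where $a=C\log D$ and $b=C\Lambda$. Part (b) with $L=\lceil\sqrt{\log D}\rceil$ gives the same with $a=b=e^{C\sqrt{\log D}}$.

In either case $H_n\le Cab\,R_n$. If $n\ge b$, take $m=\lfloor n/b\rfloor$ and use Proposition 2.1(b). If $n<b$, use the bound on the diameter. ∎

For a model $\{P_\theta\}$ that is not convex, the corollary applies to its convex hull. It then compares arbitrary fixed parameters $\theta_1,\dots,\theta_n$ with parameters drawn independently from an unknown prior.

A logarithmic loss cannot be avoided.

**Theorem 4.3.** For every sufficiently large $n$, there are a convex class on at most $n^{16}$ points and a seminorm such that $R_n\le C$ and $H_n\ge c\log n$.

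### 4.1 Upper Bound

We prove Theorem 4.1(a) here, and part (b) in Appendix B. Fix an estimator $T$ for $n$ i.i.d. samples that takes countably many values and has risk at most $2R_n$.

By the minimax theorem (Proposition A.2), it suffices to bound $\mathbb E\|\bar P-\mathbb E[\bar P\mid X]\|$ when $S$ has a finitely supported exchangeable prior. Given $X$, draw $S'=(P'_1,\dots,P'_N)$ from the posterior, independently of $S$. Then $(S',X)$ has the same law as $(S,X)$, and the triples $(P_i,P'_i,X_i)$ are exchangeable. By Jensen's inequality, it suffices to prove

$$\mathbb E\|\bar P-\bar P'\|\le CL\,R_n.\tag{4}$$

The difference $\bar P-\bar P'$ takes finitely many values. So there is a finite set $\mathcal F$ of linear functionals, each satisfying $|f(\nu)|\le\|\nu\|$, such that $\|\bar P-\bar P'\|=\max_{f\in\mathcal F}f(\bar P-\bar P')$ always. Write $W=(S,S',X)$.

**Definition 4.4.** A *witness of order $t$* is a random element $f\in\mathcal F$ such that the law of $(f,W)$ is unchanged when the triples with indices $i>t$ are permuted. Its *score* is $\mathbb Ef(P_N-P'_N)$, and its *cost* is $I(f;W\mid X_{\le t})$.

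The i.i.d. estimator is used to replace one witness by another.

**Proposition 4.5 (Resampling).** Let $f\in\mathcal F$ and $A,A'\in\mathcal P$ be random. Using fresh randomness, draw $(Z,Z')\sim A^{\otimes n}\otimes A'^{\otimes n}$. Let $f'\in\mathcal F$ maximize $f'(T(Z)-T(Z'))$, with ties broken in a fixed order. Then

$$\mathbb Ef'(A-A')\ge\mathbb Ef(A-A')-8R_n.$$

*Proof.* Let $\xi=\|T(Z)-A\|+\|T(Z')-A'\|$, so that $\mathbb E\xi\le4R_n$. Then

$$f'(A-A')\ge f'(T(Z)-T(Z'))-\xi\ge f(T(Z)-T(Z'))-\xi\ge f(A-A')-2\xi.\qquad∎$$

For a witness $f$ of order $t$ and an integer $s$ with $t\le s\le N/2$, define

$$A=\mathbb E[P_N\mid f,X_{\le s}],\qquad A'=\mathbb E[P'_N\mid f,X_{\le s}],$$

$$B=\operatorname{Law}(X_N\mid f,X_{\le s}),\qquad Q=\operatorname{Law}(X_N\mid X_{\le s}).$$

By convexity, $A,A'\in\mathcal P$. The score of $f$ equals $\mathbb Ef(A-A')$. Since $f$ may depend on $X_N$, the distribution $B$ can differ from $A$ and $A'$. The cost limits this difference.

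**Proposition 4.6.** If $f$ has cost $J$, then $\mathbb E\,\mathrm{KL}(B\|A)$ and $\mathbb E\,\mathrm{KL}(B\|A')$ are at most $2J/N$.

*Proof.* Given $(S,X_{\le s})$, the remaining samples are independent and $X_N$ has law $P_N$. Therefore

$$\begin{aligned}
\mathbb E\,\mathrm{KL}(B\|A)&\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X_N\mid f,S,X_{\le s})\,\big\|\,P_N\big)=I(f;X_N\mid S,X_{\le s})\\
&=\frac1{N-s}\sum_{i>s}I(f;X_i\mid S,X_{\le s})\le\frac{I(f;X_{>s}\mid S,X_{\le s})}{N-s}\le\frac{J}{N-s}.
\end{aligned}$$

The first inequality is joint convexity of KL. The second line uses, in order, the symmetry of the witness, superadditivity of mutual information for independent variables, and the chain rule. The same argument applies to $S'$, because $(S',X)$ has the law of $(S,X)$. ∎

The next proposition is the main step.

**Proposition 4.7 (Compression).** Let $f$ be a witness of order $t$ and cost $J$, and let $m\ge1$ satisfy $t+m\le N/2$. There is a witness $f'$ of some order $s<t+m$ whose score is at least that of $f$ minus $8R_n$, and whose cost is at most

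$$C_1n\left(\frac1m+\frac\Lambda N\right)J+C_1,$$

where $C_1\ge1$ is universal.

*Proof.* By symmetry and the chain rule,

$$\sum_{s=t}^{t+m-1}I(f;X_N\mid X_{\le s})=\sum_{s=t}^{t+m-1}I(f;X_{s+1}\mid X_{\le s})\le J.$$

Fix an $s$ whose term is at most $J/m$. For this $s$, we have $\mathbb E\,\mathrm{KL}(B\|Q)\le J/m$.

Apply Proposition 4.5 to $(f,A,A')$. The resulting $f'$ is generated from $(f,X_{\le s})$ and fresh randomness. It is therefore a witness of order $s$, and its score is $\mathbb Ef'(A-A')$. This proves the claim about the score.

To bound the cost, put $\tilde Q=(1-\frac1{2n})Q+\frac1{2n}\mu$. Then $A,A'\le e^\Lambda\tilde Q$, and $\mathrm{KL}(B\|\tilde Q)\le\mathrm{KL}(B\|Q)+1/n$. Propositions A.1 and 4.6 give

$$\mathbb E\,\mathrm{KL}(A\|\tilde Q)\le C\,\mathbb E\,\mathrm{KL}(B\|\tilde Q)+C\Lambda\,\mathbb Eh^2(A,B)\le C\left(\frac Jm+\frac1n+\frac{\Lambda J}N\right),$$

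and likewise for $A'$. Finally, $f'$ is a function of $(Z,Z')$, and $\tilde Q$ depends only on $X_{\le s}$. Hence

$$I(f';W\mid X_{\le s})\le I(Z,Z';W,f\mid X_{\le s})\le n\,\mathbb E\big[\mathrm{KL}(A\|\tilde Q)+\mathrm{KL}(A'\|\tilde Q)\big].\qquad∎$$

*Proof of Theorem 4.1(a).* Apply Proposition 4.5 to $\bar P$, $\bar P'$ and a functional that attains $\|\bar P-\bar P'\|$. The result $f_0$ is generated from the two averages, so it is a witness of order 0. By symmetry its score is $\mathbb Ef_0(\bar P-\bar P')$, which is at least $\mathbb E\|\bar P-\bar P'\|-8R_n$. Its cost is at most

$$n\,\mathbb E[\mathrm{KL}(\bar P\|\mu)+\mathrm{KL}(\bar P'\|\mu)]\le2n\log\kappa\le D.$$

Let $K=2D^{1/L}$ and $m=\lceil2C_1Kn\rceil$. The hypothesis on $N$ ensures that $N\ge2Lm$ and $N\ge2C_1Kn\Lambda$. We can thus apply Proposition 4.7 $L$ times. Each application turns a cost $J$ into a cost of at most $J/K+C_1$.

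The final witness $f$ has order $t\le N/2$, cost $J\le1+2C_1$, and score at least $\mathbb E\|\bar P-\bar P'\|-8(L+1)R_n$. Define $A,A',B$ for this witness with $s=t$. By Proposition 4.6,

$$\mathbb Eh^2(A,A')\le2\,\mathbb Eh^2(A,B)+2\,\mathbb Eh^2(A',B)\le8J/N.$$

By Proposition 2.1(a), the score is at most $\mathbb E\|A-A'\|\le4(1+32nJ/N)R_n\le CR_n$. Comparing the two bounds on the score proves (4). ∎

### 4.2 Lower Bound

We prove Theorem 4.3. The unknown is a path in a tree, and the parameters of each level mask information about the levels before it. An i.i.d. sample contains repeated masks, which cancel and reveal almost the whole path. With one sample per distribution, no mask is repeated.

**The class.** Let $L=\lfloor\frac14\log_{16}(n/2)\rfloor$. For $\ell\in[L]$, put $M_\ell=16^{3L+\ell}$ and $D_\ell=1+M_1+\dots+M_\ell$, and put $D_0=1$. Then $M_1\ge cn^{3/4}$, $D_\ell\le2M_\ell$ and $D_L\le n$. Choose a prime $q\in[n^7,2n^7]$.

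A *node of level $\ell$* is a polynomial $u$ over $\mathbb F_q$ with zero constant term and degree at most $D_\ell$. Nodes of different levels are regarded as distinct. For $1\le j\le\ell$, the ancestor $u^{(j)}$ is the truncation of $u$ to degree $D_j$, and we set $u^{(0)}=0$. Every node counts as its own descendant. For $i\in[M_\ell]$, let $a_i(u)$ be the coefficient of degree $D_{\ell-1}+i$.

The distribution $P_{u,i}$ is sampled as follows. Draw $t\in\mathbb F_q$ uniformly. Independently, draw $j\in[\ell]$ with probability $2^{j-\ell-1}$, and take $j=0$ with the remaining probability. Output

$$(\ell,i,j,t,z),\qquad z=a_i(u)+u^{(j)}(t).$$

Let $\mathcal P$ be the convex hull of these distributions and a point mass at a dummy symbol. For large $n$, the alphabet has at most $n^{16}$ points.

For $u$ of level $\ell$, let $G_u=\{(\ell,i,\ell,t,a_i(u)+u(t)):i\in[M_\ell],\,t\in\mathbb F_q\}$. Define

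$$\|\nu\|=\max_{v\text{ of level }L}\ \sum_{\ell=1}^L\frac n{M_\ell}\,|\nu(G_{v^{(\ell)}})|.$$

A nonconstant polynomial of degree at most $n$ takes any given value at a uniform $t$ with probability at most $n^{-6}$. So if a mixture $P$ gives total weight $w(u)$ to the distributions $P_{u,i}$, then

$$w(u)/2\le P(G_u)\le w(u)/2+n^{-6}.\tag{5}$$

**Proposition 4.8.** For large $n$, we have $H_n\ge L/5$.

*Proof.* Choose $v$ of level $L$ uniformly. Use each $P_{v^{(\ell)},i}$ once, and fill the remaining positions with the dummy distribution. Call the average $\bar P_v$.

Condition on all the values $(j,t)$. The vector of outputs $z$ at level $\ell$ equals $(I+E_\ell)\,a(v^{(\ell)})$ plus a function of the coefficients of degree at most $D_{\ell-1}$. Each entry of the matrix $E_\ell$ is either zero or a power of one of the $t$'s, with exponent between 1 and $n$.

Thus $\prod_\ell\det(I+E_\ell)$ is a polynomial in the $t$'s with constant term 1 and degree at most $n^2$. By the Schwartz–Zippel lemma, it vanishes with probability at most $n^2/q$. When it does not vanish, the outputs $z$ are uniform and independent of the linear coefficient of $v$.

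Draw $v'$ from the posterior, independently of $v$ given the data. With probability $1-o(1)$ the linear coefficients of $v$ and $v'$ differ, so their ancestors differ at every level. In that case (5) gives $\|\bar P_v-\bar P_{v'}\|\ge(\frac12-o(1))L$. Every estimator has Bayes risk at least $\frac12\mathbb E\|\bar P_v-\bar P_{v'}\|$, and the claim follows. ∎

**Proposition 4.9.** For large $n$, we have $R_n\le C$.

*Proof.* Let $u$ have level $j$. The *residual* of an observation with third coordinate $j$ is $z-u(t)$. Let $m(u)$ be the largest number of disjoint pairs of such observations with equal residuals. *Accept* $u$ if $m(u)\ge4M_j$. Estimate $P(G_u)$ by its empirical frequency if $u$ is accepted, and by zero otherwise. Then round to $\mathcal P$.

Fix a representation of $P$ as a mixture. Call $u$ *significant* if its descendants have total weight at least $n^{-6}$. There are at most $Ln^6$ significant nodes.

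*Step 1: only significant nodes are accepted.* Suppose $u$ is not significant. Under a component that does not descend from $u$, the residual is a nonconstant polynomial in $t$. So an observation has any given residual with probability at most $2n^{-6}$. Hence $u$ is accepted with probability at most $(n^2\cdot2n^{-6})^{4M_j}$. There are at most $(2n^7)^{2M_j}$ nodes of level $j$, so the total probability of a wrong acceptance is at most $\sum_j(64/n^2)^{M_j}$.

*Step 2: concentration.* Changing one observation changes $m(u)$ and the number of observations in $G_u$ by at most one. By McDiarmid's inequality, both are within $n^{0.6}$ of their means for all significant $u$, except with probability $4Ln^6e^{-2n^{0.2}}$.

For large $n$, the conclusions of Steps 1 and 2 hold with probability at least $1-1/n$. We assume them from now on.

*Step 3: rejected nodes have light descendants.* Suppose $u$ has a descendant $u'$ of level $\ell$ with

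$$w(u')\ge80\cdot2^{j-\ell}M_\ell/n.\tag{6}$$

Then $u$ is significant. Observations from $P_{u',i}$ with third coordinate $j$ have residual $a_i(u')$. So some set of $M_\ell$ residuals has total probability $\beta M_\ell/n$, with $\beta\ge40\cdot4^{j-\ell}$.

A residual that occurs $Y$ times contributes $\lfloor Y/2\rfloor\ge(Y-1)_+/2$ pairs. If its probability is $x/n$, then

$$\mathbb E(Y-1)_+=\varphi(x):=x-1+(1-x/n)^n.$$

The function $\varphi$ is convex and increasing, with $\varphi(0)=0$. For $x\le1$ and $n\ge6$, the Bonferroni inequalities give $\varphi(x)\ge x^2(\frac{n-1}{2n}-\frac16)\ge x^2/4$. By convexity, $\varphi(x)\ge\min(x,x^2)/4$ for all $x\in[0,n]$. Jensen's inequality now gives

$$\mathbb Em(u)\ge M_\ell\varphi(\beta)/2\ge5\cdot16^{j-\ell}M_\ell=5M_j.$$

Since $n^{0.6}\le M_j$, the node $u$ is accepted.

*Step 4: the error along a path.* The accepted nodes contribute at most $\sum_\ell n^{0.6}/M_\ell\le1$. If there is a rejected node, let $j$ be the first rejected level. Then (6) fails at every level $\ell\ge j$ of the path. By (5), the rejected nodes contribute at most $\sum_{\ell\ge j}(40\cdot2^{j-\ell}+n^{-5})\le81$.

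After rounding, the error is at most 164. The diameter is at most $n$, so the exceptional event adds at most 1 to the risk. ∎

Since $L\ge c\log n$, the two propositions prove Theorem 4.3.

## 5 Estimating the Current Distribution

**Theorem 5.1.** Let $\mathcal P$ be convex and $\kappa$-dominated. For every drift sequence,

$$c\,\Phi(\boldsymbol\Delta)\le M(\boldsymbol\Delta)\le\min_{r\in[N]}\left\{C\log^2(2r\kappa)R_r+\delta_r\right\}.$$

Moreover, a single estimator has risk at most $C\min_r\{\log^3(2N\kappa)R_r+\delta_r\}$ over $\mathcal S(\boldsymbol\Delta)$, simultaneously for all $\boldsymbol\Delta$.

*Polynomial drift.* Suppose that $R_r\asymp r^{-\gamma}$ and $\delta_r=\Delta(r-1)^\alpha$, with $\alpha,\gamma>0$ and $\Delta\le1$. Up to logarithmic factors, the minimax risk is then $\Delta^{\gamma/(\alpha+\gamma)}+N^{-\gamma}$, whatever the class and the norm. For a Sobolev ball of bounded $\beta$-smooth densities on $[0,1]^d$ in $L_2$, one has $\gamma=\beta/(2\beta+d)$.

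### 5.1 Upper Bound

The first upper bound follows from (3) and Corollary 4.2. For the second, we use the method of Lepski (1990).

Put $m=\lceil16\log(2N)\rceil$ and $\tau_r=C_2\log^3(2N\kappa)R_r$, with $C_2$ a large constant. For $r\ge m$, form $m$ disjoint groups of size $\lfloor r/m\rfloor$ from the last $r$ samples. The average distribution of each group is within $\delta_r$ of $P_N$. Estimate each average using Corollary 4.2, and apply the median trick. By Markov's inequality and Proposition 2.1(b), the result $\hat P_r$ satisfies

$$\|\hat P_r-P_N\|\le\tau_r+3\delta_r\tag{7}$$

except with probability $N^{-2}$. For $r<m$, any $\hat P_r$ satisfies (7), by the bound on the diameter.

Output $\hat P_{\hat r}$, where $\hat r$ is the largest $r$ such that $\|\hat P_r-\hat P_s\|\le4\tau_s$ for all $s\le r$. Let $r^*$ be the largest $r$ with $3\delta_r\le\tau_r$. If (7) holds for every $r$, then $\hat r\ge r^*$ and the error is at most $6\tau_{r^*}$.

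For $r\le r^*$ we have $\tau_r\ge\tau_{r^*}$. For $r>r^*$ we have $3\delta_r>\tau_{r^*+1}\ge\tau_{r^*}/16$. Thus $\tau_{r^*}\le48\min_r\{\tau_r+\delta_r\}$. The exceptional event has probability at most $1/N$, so it adds at most $36R_N$ to the risk. ∎

### 5.2 Lower Bound

As in Mazzetto and Upfal (2023a), we make the old samples uninformative. This requires a hard i.i.d. problem inside a small ball. The next proposition, proved in Appendix C, provides one.

**Proposition 5.2.** If $0<\rho\le R_r/4000$, there is $Q\in\mathcal P$ such that the minimax risk with $r$ i.i.d. samples over $\{P\in\mathcal P:\|P-Q\|\le\rho\}$ is at least $\rho/100$.

Write $\Phi=\Phi(\boldsymbol\Delta)$, and let $r$ be the largest index with $\delta_r\le\Phi/2$. Then $R_r\ge\Phi/2$, and $\Delta_i>\Phi/2$ for all $i\le N-r$.

Apply Proposition 5.2 with $\rho=\Phi/8000$. For each $P$ in the resulting ball, the sequence of $N-r$ copies of $Q$ followed by $r$ copies of $P$ belongs to $\mathcal S(\boldsymbol\Delta)$. The first $N-r$ samples carry no information about $P$. Hence $M(\boldsymbol\Delta)\ge\rho/100$. ∎

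## 6 Limits of the Reduction

### 6.1 Large Alphabets

Every convex class satisfies $H_N\le2R_n$ for $N\ge n^2$. Indeed, $n$ random indices are distinct with probability at least $1/2$, so the law of a random subsample of size $n$ is at most $2\bar P^{\otimes n}$. Without a bound on $\kappa$, this quadratic loss is optimal.

**Theorem 6.1.** For all integers $L\ge2$ and $N\ge1$, there is a convex class on $k$ points, with $\log_2k\le(N+3)^{L+1}$, that has the following properties in total variation.

(a) $R_n\le C/L$ for $n\ge CL^7\sqrt N$.

(b) $H_N\ge1/10$, and $M(\boldsymbol\Delta)\ge1/10$ for $\boldsymbol\Delta=(1/L,\dots,1/L,0)\in\mathbb R^N$.

This drift sequence is regular in the sense of Mazzetto and Upfal (2023a). It follows the pattern of their introductory example, in which most of the mass never moves. The theorem has three consequences.

- For a large constant $L$, an accuracy reached with $O(\sqrt N)$ i.i.d. samples is out of reach with $N$ drifting samples.
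- For $L=\lfloor cN^{1/14}\rfloor$, we get $\Phi(\boldsymbol\Delta)\le CN^{-1/14}$ but $M(\boldsymbol\Delta)\ge1/10$. So (1) fails by a polynomial factor.
- For fixed $L$, large $N$ and $n=\lceil CL^7\sqrt N\rceil$, we get $N/n\ge D^{c/L}$ and $H_N\ge cL\,R_n$. So a power of $D$, as in Theorem 4.1(b), is necessary for any constant-factor guarantee.

*Proof.* Put $\epsilon=1/L$, $b_1=N+3$ and $b_{\ell+1}=(N+1)b_\ell$. For $v\in\mathbb F_2^{b_{L+1}}$, let $v_\ell$ be its prefix of length $b_\ell$. These prefixes form a tree. Write

$$v_{\ell+1}=(v_\ell,a_{\ell,1},\dots,a_{\ell,N}),\qquad a_{\ell,i}\in\mathbb F_2^{b_\ell}.$$

For $i\in[N]$, the distribution $P_{v,i}$ produces one of two kinds of observations.

- With probability $1-\epsilon$, it outputs a *parity example* $(\ell,x,\langle x,v_\ell\rangle)$, with $\ell\in[L]$ and $x\in\mathbb F_2^{b_\ell}$ uniform.
- With probability $\epsilon$, it outputs a *hint* $(a_{\ell,i}\oplus tv_\ell)_{\ell\in[L]}$, with $t$ a uniform bit.

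Let $\mathcal P$ be the convex hull. The alphabet has at most $2^{2b_L+1}$ points, which gives the bound on $k$.

(b) Choose $v$ uniformly and let $P_i=P_{v,i}$. Any two of these distributions are within $\epsilon$. Draw a bit $t_i$ for every $i$, and reveal all the sampling randomness together with all the strings $a_{\ell,i}\oplus t_iv_\ell$.

Given $v_1$ and the bits $t_i$, these strings are a bijective image of the $a_{\ell,i}$. So everything revealed is independent of $v_1$. The data contains at most $N$ further bits, namely the parities. Hence any guess of $v_1$ is correct with probability at most $2^{N-b_1}=1/8$.

If $v_1\ne v'_1$, the corresponding targets, whether $P_N$ or $\bar P$, are at distance at least $(1-\epsilon)/2\ge1/4$. An estimate with error below $1/8$ therefore identifies $v_1$. The risk is at least $7/64>1/10$.

(a) Fix a representation of $P$ as a mixture, and let $w_\ell(u)$ be the weight of the components with $v_\ell=u$. Relative to the uniform distribution, a parity example $(x,y)$ of level $\ell$ has density $1+\sum_uw_\ell(u)\chi_u$. The functions $\chi_u(x,y)=(-1)^{y+\langle x,u\rangle}$ are orthonormal, so

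$$\mathrm{TV}(P,P')\le\epsilon+\frac1L\sum_{\ell=1}^L\|w_\ell-w'_\ell\|_2.$$

It suffices to estimate the vectors $w_\ell$ with average expected error $O(\epsilon)$ and then choose the best-fitting mixture.

Use $n_1=CL^4\sqrt N$ samples to build lists $\mathcal L_\ell$. For every pair of hints, put the sum of their level-$\ell$ components in $\mathcal L_\ell$.

Call a node *heavy* if its weight is at least $\epsilon^2$. Suppose $u$ has a heavy child $u'$. With probability at least $0.9$, a batch of $CL^3\sqrt N$ samples contains $\lceil4\sqrt N\rceil$ hints from components below $u'$. By the birthday bound, two of them then share the index $i$ with probability at least $0.9$. Their bits $t$ differ with probability $1/2$, and in that case their sum lists $u$. With $L$ batches, $u$ is missed with probability at most $(2/3)^L\le\epsilon$.

The unlisted nodes are of three kinds.

- Nodes that are not heavy contribute at most $\epsilon$ in Euclidean norm at each level.
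- Missed nodes with a heavy child have expected total weight at most $\epsilon$ at each level.
- Heavy nodes without a heavy child form an antichain. Their weight over all levels is at most 1, so its average over levels is at most $\epsilon$.

It remains to estimate the listed weights. Consider the statistic that equals $\frac L{1-\epsilon}\chi_u$ on parity examples of level $\ell$ and zero elsewhere. It has mean $w_\ell(u)$ and is bounded by $2L$. Average it over $CL^6\log(2n_1)$ fresh samples. Since $|\mathcal L_\ell|\le n_1^2$, Hoeffding's inequality shows that the largest error $\zeta$ on the list has $\mathbb E\zeta\le\epsilon^2$.

Choose the subprobability vector on the list that is closest to these estimates in sup norm. Its error on the list is at most $2\zeta$ in sup norm and at most 2 in $\ell_1$, hence at most $2\sqrt\zeta$ in $\ell_2$. This has mean at most $2\epsilon$. In total we used at most $CL^7\sqrt N$ samples. ∎

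### 6.2 Dependent Samples

Now allow $P_i\in\mathcal P$ to be a function of $X_1,\dots,X_{i-1}$, with $X_i$ drawn from $P_i$ given the past. The target is still $\bar P$.

**Theorem 6.2.** For every sufficiently large $n$, there are a convex class on at most $n^{11}$ points and a seminorm with $R_n\le Cn^{-1/3}\sqrt{\log n}$, for which every estimator of $\bar P$ has risk at least $1/8$ on some such process of length $n$.

*Proof.* Let $m=\lceil n^{2/3}\rceil$ and $\eta=m/(2n)$, and choose a prime $q\in[n^5,2n^5]$. Identify a bit string $u$ with the polynomial $u(t)=\sum_ju_jt^j$ over $\mathbb F_q$.

For $|u|<m$ and a bit $s$, let $P_{u,s}$ be the law of $(|u|,t,u(t),y)$. Here $t$ is uniform, and independently $y=s$ with probability $\eta$ and $y=*$ otherwise. Let $\mathcal P$ be the convex hull. For $v\in\{0,1\}^m$, put

$$G_v=\{(j,t,v_{\le j}(t),v_{j+1}):0\le j<m,\ t\in\mathbb F_q\},\qquad\|\nu\|=\max_v|\nu(G_v)|/\eta.$$

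*Dependent samples.* At each step let $u$ be the string of bits revealed so far. The first process draws $v$ uniformly in advance and uses $P_{u,v_{|u|+1}}$. The second uses $\frac12(P_{u,0}+P_{u,1})$. Both switch to the same fixed distribution if $m$ bits have been revealed.

The two processes give the same law to the data, so we can couple them to produce identical data. With probability at least $1/2$, fewer than $m$ bits are revealed. Then $\bar P(G_v)$ equals $\eta$ for the first process and $\eta/2$ for the second. The two risks therefore sum to at least $1/4$.

*I.i.d. samples.* Let $F_{v,j}$ be the set of all $(i,t,v_{\le i}(t),y)$ with $j\le i<m$ and arbitrary $t,y$. Let $j(v)\le m$ be the least $j$ for which $F_{v,j}$ contains fewer than $m$ observations. Estimate $P(G_v)$ by the empirical frequency of $G_v\setminus F_{v,j(v)}$.

A set of probability at most $2n^{-4}$ contains $m$ observations with probability at most $(2n^{-3})^m$. A set of probability at least $16m/n$ contains fewer than $m$ with probability at most $e^{-2m}$. So with probability $1-o(1/n)$, neither event occurs for any of the $(m+1)2^m$ sets $F_{v,j}$. Assume this from now on.

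The omitted part of $G_v$ then has probability at most $16\eta m/n$. Moreover, if $j=j(v)\ge1$, then $P(F_{v,j-1})>2n^{-4}$. Components whose string does not extend $v_{\le j-1}$ contribute at most $m/q\le n^{-4}$ to this probability. So the extensions of $v_{\le j-1}$, including itself, have mixture weight at least $n^{-4}$.

At most $mn^4$ strings have this property, and $G_v\setminus F_{v,j}$ depends only on $v_{\le j}$. Thus all the sets whose frequencies we use belong to a fixed family of at most $2mn^4+1$ sets, each of probability at most $\eta$. By Bernstein's inequality, all these frequencies are accurate to $C\sqrt{\eta\log n/n}$, except with probability $1/n$.

After rounding, the error is $O(m/n+\sqrt{\log n/m})$. The diameter is at most 1, so the exceptional events are negligible. ∎

## 7 Conclusion and Open Questions

For convex classes with $\log\kappa$ at most polylogarithmic in the sample size, every i.i.d. minimax bound in every norm extends to independent, arbitrarily drifting samples with a polylogarithmic loss. The loss can be polynomial for unrestricted alphabets or for dependent samples.

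Two questions remain open. On alphabets of polynomial size, the largest ratio $H_n/R_n$ lies between $c\log n$ and $C\log^2n$, and we do not know its exact order. Also, our estimator comes from the minimax theorem and has no running time guarantee. We do not know when an efficient i.i.d. estimator yields an efficient estimator under drift.

## A Technical Propositions

*Proof of Proposition 2.1.* (a) Let $\lambda=1/(1+4nh^2(P,Q))$ and $P_\lambda=(1-\lambda)P+\lambda Q$. By convexity of $h^2$, we have $h^2(P,P_\lambda)\le1/(4n)$. The $n$-fold products are therefore within $1/2$ in total variation. The two-point method gives $R_n\ge\lambda\|P-Q\|/4$. The bound on the diameter follows from $h^2\le2$.

(b) Fix $P_0\in\mathcal P$ and let $\lambda=n/(2N)$. Toss $N$ coins with heads probability $\lambda$, conditioned on at most $n$ heads. This event has probability at least $1/2$. Use a new sample from $P$ for each head, and a simulated sample from $P_0$ for each tail.

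The resulting law is at most twice $((1-\lambda)P_0+\lambda P)^{\otimes N}$. Estimating this mixture, solving for $P$ and rounding gives $R_n\le4R_N/\lambda$. ∎

**Proposition A.1.** If $A,B,Q$ are distributions with $A\le e^\Lambda Q$, then

$$\mathrm{KL}(A\|Q)\le C\,\mathrm{KL}(B\|Q)+C(1+\Lambda)h^2(A,B).$$

*Proof.* We may assume $B\ll Q$. Let $x=\sqrt{dA/dQ}$, $y=\sqrt{dB/dQ}$ and $\psi(x)=x^2\log x^2-x^2+1$. The two divergences are $\int\psi(x)\,dQ$ and $\int\psi(y)\,dQ$.

The ratio of $\psi(x)$ to $(x-1)^2\log(e+x)$ extends to a positive continuous function on $[0,\infty]$. So it lies between two universal constants.

Where $|x-y|\ge|x-1|/2$, we get $\psi(x)\le C(1+\Lambda)(x-y)^2$. Elsewhere, $|y-1|\ge|x-1|/2$ and $e+y\ge(e+x)/2$, so $\psi(x)\le C\psi(y)$. Integrating proves the claim. ∎

**Proposition A.2.** If $\mathcal P$ is $\kappa$-dominated, then $H_N\le2\sup_\pi\mathbb E\|\bar P-\mathbb E[\bar P\mid X]\|$, where $\pi$ ranges over finitely supported exchangeable priors on $\mathcal P^N$.

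*Proof.* We use the following form of the minimax theorem (Fan, 1953). Let $\mathcal E$ be a compact convex set and $\Pi$ a convex set. If a real function on $\mathcal E\times\Pi$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal E}\sup_\Pi=\sup_\Pi\min_{\mathcal E}$.

Let $\mathcal G$ be as in Section 2. Let $\mathcal E$ consist of the families $(\hat g)_{g\in\mathcal G}$ in $L_\infty(\mu^{\otimes N})$ that are bounded by $\sup_{P\in\mathcal P}\|P\|$. This set is convex and compact in the product of the weak* topologies. Let $\Pi$ be the set of finitely supported priors.

The risk $\mathbb E\sup_g|\hat g(X)-g(\bar P)|$ is affine in the prior. It is also a supremum of continuous affine functions on $\mathcal E$, indexed by finite-valued measurable choices of $g$ and of a sign. So the minimax theorem applies.

Given $\pi\in\Pi$, use the posterior mean under its symmetrization. This estimator is symmetric in the data, so it has the same risk under both priors. Rounding accounts for the factor 2. ∎

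**Proposition A.3.** Let $S$ be exchangeable, $N\ge4n$ and $s\le N-2n$. The average $\bar P_{>s}$ of $P_{s+1},\dots,P_N$ satisfies $\mathbb E\|\bar P_{>s}-\bar P\|\le4R_n$.

*Proof.* Let $U,U'$ be disjoint sets of $2n$ indices, with averages $\bar P_U,\bar P_{U'}$. Averaging over subsets of size $2n$ and using exchangeability gives

$$\mathbb E\|\bar P_{>s}-\bar P\|\le\mathbb E\|\bar P_U-\bar P\|\le\mathbb E\|\bar P_U-\bar P_{U^c}\|\le\mathbb E\|\bar P_U-\bar P_{U'}\|.$$

Pair the two sets, and write the pairs as $(P_i^+,P_i^-)$. By exchangeability, the last expression equals $\mathbb E\|\frac1{2n}\sum_i\sigma_i(P_i^+-P_i^-)\|$ for independent uniform signs $\sigma_i$.

Fix the pairs and put $P_\sigma=\frac1{2n}\sum_iP_i^{\sigma_i}$. Draw $Z\sim P_\sigma^{\otimes n}$ by first choosing $n$ uniform indices. Obtain $\sigma'$ by flipping the signs at all indices that were not chosen. Then $(\sigma',Z)$ has the law of $(\sigma,Z)$, so $\mathbb E\|P_\sigma-P_{\sigma'}\|\le2R_n$.

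Each sign is flipped with the same probability, which is at least $1/2$. Jensen's inequality, given $\sigma$, completes the proof. ∎

## B Proof of Theorem 4.1(b)

Use the prior and the estimator $T$ from Section 4.1. An *advice of order $t$* is a countably valued random element $V\in\mathcal P$ with two properties:

- $V$ is independent of $X_{>t}$ given $(S,X_{\le t})$;
- the law of $(V,S,X)$ is invariant under permutations of the indices above $t$.

Its cost is $J=I(V;S\mid X_{\le t})$, and its error is $e=\mathbb E\|V-\bar P\|$. Initially, take $V=T(Z)$ with $Z\sim\bar P^{\otimes n}$. This advice has order 0, cost at most $D$, and error at most $2R_n$.

Let $m=\lceil nD^{1/L}\rceil$. The hypothesis gives $N\ge(L+1)m+4n$. Given an advice of order $t\le Lm$, data processing and the chain rule provide $s\in[t,t+m)$ with $I(V;X_N\mid X_{\le s})\le J/m$. Put

$$A=\mathbb E[P_N\mid V,X_{\le s}],\qquad Q=\mathbb E[P_N\mid X_{\le s}].$$

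By conditional independence, these are the conditional laws of $X_N$. Hence $\mathbb E\,\mathrm{KL}(A\|Q)\le J/m$.

By symmetry, $A=\mathbb E[\bar P_{>s}\mid V,X_{\le s}]$. Jensen's inequality and Proposition A.3 give $\mathbb E\|A-V\|\le e+4R_n$. Therefore $\mathbb E\|A-\bar P\|\le2e+4R_n$.

Draw $Z\sim A^{\otimes n}$ and put $V'=T(Z)$. This is an advice of order $s$. Its error is at most $2e+6R_n$, and its cost is at most $n\,\mathbb E\,\mathrm{KL}(A\|Q)\le JD^{-1/L}$.

After $L$ rounds, the cost is at most 1 and the error is at most $2^{L+3}R_n$. Define $A$ and $Q$ once more. Now $\mathbb Eh^2(A,Q)\le1/n$, so Proposition 2.1(a) gives $\mathbb E\|A-Q\|\le20R_n$. Thus $\mathbb E\|Q-\bar P\|\le C2^LR_n$.

Since $Q$ is a function of the data, Jensen's inequality shows that the posterior mean has at most twice this error. Proposition A.2 completes the proof. ∎

## C Proof of Proposition 5.2

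Suppose that every ball of radius $\rho$ has an estimator with risk below $\rho/100$. We construct an estimator for all of $\mathcal P$.

Choose $j_0\ge1$ with $2^{j_0}\rho\ge\operatorname{diam}\mathcal P$, and start from any center $Q_{j_0}$. All centers are taken from a countable dense subset of $\mathcal P$. We run stages $j=j_0,\dots,1$.

In stage $j$, a *trial* simulates $r$ samples from $Q_j+2^{-j}(P-Q_j)$, using coins to decide when to take a new sample from $P$. It applies the estimator for the ball around $Q_j$, solves for $P$, and rounds. If $\|P-Q_j\|\le2^j\rho$, the trial has expected error at most $2^j\rho/50$. In that case, the median trick on $16j$ trials has error at most $2^{j-1}\rho$, except with probability $e^{-2j}$. Let $Q_{j-1}$ be this estimate if it lies within $2^{j+1}\rho$ of $Q_j$, and let $Q_{j-1}=Q_j$ otherwise.

Say that stage $j$ fails if $\|P-Q_{j-1}\|>2^{j-1}\rho$. The first failure occurs at stage $j$ with probability at most $e^{-2j}$. The limit on each move then gives $\|P-Q_0\|\le5\cdot2^j\rho$. Hence

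$$\mathbb E\|P-Q_0\|\le\rho+\sum_{j\ge1}5\cdot2^je^{-2j}\rho\le3\rho.$$

The number of samples taken from $P$ depends only on the coins, and its mean is at most $\sum_j16j2^{-j}r=32r$. Condition the coins on this number being at most $64r$. This at most doubles the risk, so $R_{64r}\le6\rho$.

Proposition 2.1(b) now gives $R_r\le3072\rho$, which contradicts $\rho\le R_r/4000$. ∎
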